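# ALPHA DIVERGENCE MATCHING ON CARTESIAN POWERS: A CHARACTERIZATION AND SHARP ASYMPTOTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alpha divergence model of Chen and Gui scores two point-sets by a fuzzy matching which depends on an exponent $\alpha$ and a kernel. We ask what singles out this score, and what $\alpha$ measures. First, consider a score on pairs of finite point-sets of all dimensions. If it is monotone, subadditive, multiplicative under Cartesian products, and equal to the cardinality on identical sets, then it is an alpha divergence score with a Gaussian kernel, limiting cases included. Second, let $M_n$ be the value of the best one-to-one matching between the $n$-th Cartesian powers of two finite weighted sets, and let $E$ be the minimum of the score over $\alpha$. We prove that $M_n$ has exact order $n^{-\kappa}E^n$, where $\kappa\in\{0,\alpha/2,(1-\alpha)/2,1/2\}$ is determined by the fuzzy matching at the minimizer $\alpha$. For an interior minimizer, we compute $\lim M_n/E^n$ under nondegeneracy and nonlattice conditions. For a Gaussian kernel and bounded, positive, locally Lipschitz densities on bounded domains, again with an interior minimizer, we prove that $M_n$ has exact order $E^n$.

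## 1. Introduction.

A feature-based registration method needs a number which says how similar two point-sets $X$ and $Y$ are. The closest point method [4] lets every point choose its nearest partner. The kernel correlation method [17] adds up a kernel $K(x,y)$ over all pairs. Chen and Gui [6] introduced a family of fuzzy matchings. For weights $P$ on $X$ and $Q$ on $Y$, and for $0<\alpha<1$, their alpha-D score is

$$E_\alpha=\max\Big\{\sum_{x,y}(\gamma^+_{xy})^\alpha(\gamma^-_{xy})^{1-\alpha}K(x,y):\ \gamma^\pm\ge0,\ \sum_y\gamma^+_{xy}=P_x,\ \sum_x\gamma^-_{xy}=Q_y\Big\}.\tag{1}$$

We complete the family by the closest point scores $E_1=\sum_xP_x\max_yK(x,y)$ and $E_0=\sum_yQ_y\max_xK(x,y)$. Problems of this form are now part of unbalanced optimal transport [8], [11]. A Gaussian kernel with $\alpha=1/2$ gives the Gaussian Hellinger–Kantorovich distance of [11].

In [6], the geometric mean and the Gaussian kernel are modelling choices, and only $\alpha=1/2$ is used in practice. We ask whether these choices are forced, and what the other exponents mean. Both questions can be answered by describing an object through $n$ independent features, that is, by passing to $X^n$ and $Y^n$.

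For the second question, we compare Eq. (1) with the one-to-one matching problem

$$M=\max\Big\{\sum_{x,y}\omega_{xy}K(x,y):\ \omega\ge0,\ \sum_y\omega_{xy}\le P_x,\ \sum_x\omega_{xy}\le Q_y\Big\}.\tag{2}$$

For unit weights, this is the maximum weight matching. Let $M_n$ be its value for $P^{\otimes n},Q^{\otimes n},K^{\otimes n}$, and let $E=\min_\alpha E_\alpha$. We obtain the following results.

1. Four axioms on a score of finite Euclidean point-sets force both Eq. (1) and the Gaussian kernel, limiting cases included (Theorem 3.1). No optimization, convexity or continuity is assumed.
2. For finite weighted sets and any nonnegative kernel without zero rows or columns, $M_n\asymp n^{-\kappa}E^n$ with an explicit $\kappa$ (Theorem 4.1). For an interior minimizer $\alpha$, under nondegeneracy and nonlattice conditions, $M_n/E^n$ has an explicit positive limit (Theorem 4.2).
3. For a Gaussian kernel and the regular densities specified in section 2, with an interior minimizer, $M_n\asymp E^n$ (Theorem 5.1).

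We now review the closest earlier work. Rényi [14] derived his divergences from postulates, and Mu, Pomatto, Strack and Tamuz [13] characterized their mixtures by additivity and data processing. These results involve no ground distance. The proof of Theorem 3.1 decomposes a tensor power into types. We take this idea from Strassen's theory of asymptotic spectra [16] and from the characterization of $\ell_p$ norms by Aubrun and Nechita [3]. For tensors, a related uniqueness theorem is due to Alman, Li and Pratt [2].

The exponential rate $M_n^{1/n}\to E$ should not be regarded as new. For probability measures it can be deduced from Yu's large deviation theorem for Strassen's transport problem [18]. Unweighted analogues appear in [1] and [9]. These results determine growth rates, whereas we determine the polynomial factor and, in Theorem 4.2, the constant.

Two special cases of our problem are classical. When $K$ is an identity matrix, $M_n$ is the least sum of error probabilities in a test of $P$ against $Q$. Its rate is Chernoff's [7], and its factor $n^{-1/2}$ comes from [5]. When $Y$ is a single point, the problem is one of source coding, where fractional powers of $n$ are familiar [10]. Our results show that the factor $n^{-1/2}$ shrinks or disappears when the matching is fuzzy.

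Section 2 collects the duality and two general bounds. Section 3 proves the characterization. Sections 4 and 5 treat point-sets and densities respectively.

## 2. Background & problem formulation.

### 2.1. The alpha-D problem and its dual.

We work in two settings.

- **(D)** The sets $X,Y$ are finite, the weights are positive, and $K\ge0$ has no zero row or column.
- **(C)** The sets $X,Y\subset\mathbb R^d$ are bounded, connected and open. The measures $P,Q$ have bounded, positive, locally Lipschitz densities on them. The kernel is $K=\exp(-\|x-y\|^2/\sigma^2)$ with $0<\sigma<\infty$.

In (C), the matrices in Eqs. (1) and (2) become measures, as in [6, Eq. (21)]. Hölder's inequality gives the weak duality

$$E_\alpha\le\Big(\int a\,dP\Big)^\alpha\Big(\int b\,dQ\Big)^{1-\alpha}\quad\text{whenever }K(x,y)\le a(x)^\alpha b(y)^{1-\alpha}.\tag{3}$$

The next statement is known; see [6, section 3 and Lemma E.1] and [11, section 4]. Since we allow zero entries in (D), Appendix A contains a proof for that setting.

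**Proposition 2.1 (Duality).** *Let $0<\alpha<1$. There are functions $a,b$, bounded above and away from zero, and a probability measure $\pi$ on $X\times Y$, with the following properties. We have $K\le a^\alpha b^{1-\alpha}$, with equality $\pi$-a.e., and the marginals of $\pi$ are*

$$\mu=aP/E_\alpha,\qquad \nu=bQ/E_\alpha .$$

*The functions $a,b$ are unique. In (C), $\log a+\|x\|^2/(\alpha\sigma^2)$ and $\log b+\|y\|^2/((1-\alpha)\sigma^2)$ are restrictions of finite convex functions on $\mathbb R^d$.*

Any such $\pi$ is called an *optimal plan*. Put

$$s(x,y)=\log\frac{a(x)^\alpha b(y)^{1-\alpha}}{K(x,y)}\in[0,\infty],\qquad t(x,y)=\log\frac{a(x)}{b(y)}.$$

As in [6], a pair with $s=0$ is a *matching pair*. On sequences $x\in X^n$ and $y\in Y^n$, we extend $a,b,K$ as products over the coordinates, and $s,t$ as sums. We write $\mu^n$ for $\mu^{\otimes n}$. The letters $c,C$ denote positive constants independent of $n$, and $\asymp$ means equality up to such constants.

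### 2.2. Connection to one-to-one matching.

In this subsection, $\alpha\in(0,1)$ minimizes $\beta\mapsto E_\beta$ over $(0,1)$, and $E=E_\alpha$.

**Lemma 2.2.** *Every optimal plan satisfies $\int t\,d\pi=0$. Moreover, $M=E$ if and only if $t=0$ a.e. for some optimal plan. In that case $M_n=E^n$ for all $n$.*

*Proof.* By Eq. (3),

$$E\le E_\beta\le h(\beta):=\Big(\int a^{\alpha/\beta}dP\Big)^\beta\Big(\int b^{(1-\alpha)/(1-\beta)}dQ\Big)^{1-\beta},$$

and $h(\alpha)=E$. Hence $0=(\log h)'(\alpha)=\int\log b\,d\nu-\int\log a\,d\mu$.

Young's inequality gives $K\le\alpha a+(1-\alpha)b$, also on sequences, so $M^n\le M_n\le E^n$. If $t=0$ $\pi$-a.e., then $\omega=E\pi/a$ is feasible and has value $E$. Conversely, a feasible $\omega$ of value $E$ has marginals $P,Q$ and satisfies $a=b=K$ a.e. Then $a\omega/E$ is an optimal plan on which $t=0$. ∎

**Lemma 2.3.** *(1) Suppose that $F\ge0$ on $X^n$ and $G\ge0$ on $Y^n$ satisfy*

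$$\alpha F(x)e^{(1-\alpha)t}+(1-\alpha)G(y)e^{-\alpha t}\ge e^{-s}\quad\text{for all }(x,y).\tag{4}$$

*Then $M_n/E^n\le\alpha\int F\,d\mu^n+(1-\alpha)\int G\,d\nu^n$.*

*(2) Let $\rho$ be a measure on $X^n\times Y^n$ of total mass $|\rho|$, whose marginals are at most $A\mu^n$ and $B\nu^n$. Suppose that $s\le R$ and $|t-\log(B/A)|\le R$ hold $\rho$-a.e. Then*

$$M_n/E^n\ge e^{-2R}|\rho|\,A^{-\alpha}B^{-(1-\alpha)}.$$

*Proof.* For (1), multiply Eq. (4) by $a^\alpha b^{1-\alpha}$ to get $K\le\alpha aF+(1-\alpha)bG$. Integrate against a feasible $\omega$.

For (2), the measure $\omega=E^n\rho/\max(Aa,Bb)$ is feasible. We have $K\ge e^{-R}a^\alpha b^{1-\alpha}$ and $\max(Aa,Bb)\le e^R(Aa)^\alpha(Bb)^{1-\alpha}$ $\rho$-a.e., which gives the bound. ∎

## 3. Theoretical discussion: Characterization of the score.

A *configuration* is a pair $(X,Y)$ of nonempty finite families of points in some $\mathbb R^d$. Points have unit weight and may be repeated, and $d$ is arbitrary. A *score* assigns a number $S(X,Y)\in[0,\infty)$ to every configuration. Consider four conditions.

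- **(S1) Monotonicity.** If there are injections $f:X\to X'$ and $g:Y\to Y'$ with $\|f(x)-g(y)\|\le\|x-y\|$ for all $x,y$, then $S(X,Y)\le S(X',Y')$. The two dimensions may differ.
- **(S2) Subadditivity.** If $X$ is split into nonempty $X_1,X_2$, then $S(X,Y)\le S(X_1,Y)+S(X_2,Y)$. The same holds for $Y$.
- **(S3) Multiplicativity.** $S(X\times X',Y\times Y')=S(X,Y)\,S(X',Y')$.
- **(S4) Normalization.** $S(X,X)=|X|$.

Thus adding points or bringing the sets closer never lowers the score, and independent features contribute independent factors.

Let $K_\sigma(r)=e^{-r^2/\sigma^2}$, with the limiting cases $K_\infty=1$ and $K_0=\mathbf 1_{\{r=0\}}$. Write $E_{\alpha,\sigma}$ for the alpha-D score with kernel $K_\sigma(\|x-y\|)$.

**Theorem 3.1 (Characterization).** *A score satisfies (S1)–(S4) if and only if it equals $E_{\alpha,\sigma}$ for some $\alpha\in[0,1]$ and $\sigma\in[0,\infty]$.*

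*Proof.* We first check $E_{\alpha,\sigma}$. For $\alpha\in\{0,1\}$ the conditions are immediate, so let $0<\alpha<1$.

The objective in Eq. (1) is nondecreasing, so the marginal constraints may be relaxed to inequalities. Carrying a pair $\gamma^\pm$ along $f,g$ then gives (S1). Restricting it to $X_1\times Y$ and $X_2\times Y$ gives (S2). Identity matrices, together with Eq. (3) for $a=b=1$, give (S4).

For (S3), a zero kernel is trivial, and otherwise zero rows and columns can be deleted. The tensor product of optimal matrices gives "$\ge$". The tensor product of the dual functions, inserted in Eq. (3), gives "$\le$".

Conversely, let $S$ satisfy (S1)–(S4). By (S1), it depends only on the matrix of distances, up to relabelling.

*Step 1: The parameters.* Let $J_{k,l}$ consist of $k$ and $l$ copies of the origin. The function $k\mapsto S(J_{k,1})$ is nondecreasing, completely multiplicative, and equal to $1$ at $k=1$. Comparing powers of $k$ with powers of $2$ shows that it equals $k^\alpha$ for some $\alpha\ge0$. Likewise $S(J_{1,l})=l^{\alpha'}$ with $\alpha'\ge0$. Since $S(J_{k,k})=k$, we have $\alpha+\alpha'=1$ and

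$$S(J_{k,l})=k^\alpha l^{1-\alpha}.$$

Let $D_r$ consist of one point on each side, at distance $r$. The function $u\mapsto S(D_{\sqrt u})$ is nonincreasing, equals $1$ at $0$, and turns sums into products. Hence $S(D_r)=K_\sigma(r)$ for some $\sigma\in[0,\infty]$.

*Step 2: Regular configurations.* Let $|X|=k$ and $|Y|=l$, and let $r$ be the least distance between $X$ and $Y$. Call $(X,Y)$ *regular* if all points of $X$ have the same number of partners at distance $r$, and the same is true of $Y$. We claim that then

$$S(X,Y)=K_\sigma(r)\,k^\alpha l^{1-\alpha}.\tag{5}$$

Comparison with $J_{k,l}\times D_r$ through (S1) gives "$\le$".

For the converse, the product $(X,Y)\times J_{l,k}$ has $kl$ points on each side. Its pairs at distance $r$ therefore form a regular bipartite graph, which has a perfect matching by König's theorem. Let $Z$ be a set of $kl$ points whose mutual distances exceed all distances between $X$ and $Y$. Map the closest pairs of $(Z,Z)\times D_r$ onto the perfect matching. This increases no distance between the two sides, so

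$$kl\,K_\sigma(r)=S\big((Z,Z)\times D_r\big)\le S(X,Y)\,l^\alpha k^{1-\alpha}.$$

This proves Eq. (5).

*Step 3: Types.* Let $(X,Y)$ be arbitrary. The *type* of a sequence in $X^n$ records how often each member of $X$ occurs. There are at most $(n+1)^{|X|}$ type classes.

Let $T\subset X^n$ and $T'\subset Y^n$ be type classes. Simultaneous permutations of the $n$ coordinates preserve distances, and they act transitively on $T$ and on $T'$. Hence $(T,T')$ is regular. Put $m_n=\max_{T,T'}S(T,T')$. By (S1)–(S3),

$$m_n\le S(X,Y)^n\le(n+1)^{|X|+|Y|}m_n .$$

Thus $S(X,Y)=\lim m_n^{1/n}$. By Eq. (5), this limit depends on $S$ only through $\alpha$ and $\sigma$. The score $E_{\alpha,\sigma}$ satisfies the four conditions and has the same parameters in Step 1. Therefore $S=E_{\alpha,\sigma}$. ∎

**Remark 1.** If in addition $S(X,Y)=S(Y,X)$ and $0<S(D_1)<1$, then $\alpha=1/2$ and $0<\sigma<\infty$. In that case $|X|+|Y|-2S(X,Y)$ is the squared Gaussian Hellinger–Kantorovich distance of [11], up to the unit of length.

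**Remark 2.** No condition can be dropped. Fix $0<\sigma<\infty$. Each score below satisfies three of the conditions and is not of the form in Theorem 3.1.

- Without (S1), take the alpha-D score with kernel $\exp(-\|x-y\|_1)$.
- Without (S2), take $(E_{0,\sigma}E_{1,\sigma})^{1/2}$. Its parameters are $1/2$ and $\sigma$. On a kernel row $(1,u)$ with $0<u<1$ it equals $\sqrt{1+u}$, whereas $E_{1/2,\sigma}=\sqrt{1+u^2}$.
- Without (S3), take the one-to-one value $M$.
- Without (S4), take the kernel correlation $\sum_{x,y}K_\sigma(\|x-y\|)$.

## 4. Sharp asymptotics (discrete version).

Throughout this section we are in setting (D), $\alpha$ minimizes $E_\beta$ over $\beta\in[0,1]$, and $E=E_\alpha$.

### 4.1. The exact order.

For $0<\alpha<1$, the matching pairs form a bipartite graph $\Gamma$ without isolated vertices. We call its connected components *clusters*. Set $\epsilon_a=1$ if $a$ is constant on every cluster, and $\epsilon_a=0$ otherwise. Define $\epsilon_b$ in the same way.

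**Theorem 4.1 (Exact order).** *If $\alpha\in\{0,1\}$ or $M=E$, then $M_n\asymp E^n$. In all other cases,*

$$M_n\asymp n^{-\kappa}E^n,\qquad \kappa=\tfrac12\big((1-\alpha)\epsilon_a+\alpha\epsilon_b\big).$$

*Proof.* Since $M_n>0$, it suffices to consider large $n$.

*The endpoints.* By symmetry, let $\alpha=1$. Put $a(x)=\max_yK(x,y)$. Clearly $M_n\le E^n$. Lemma A.1 provides a probability measure $\pi$ with first marginal $aP/E$, on whose support $K=a$. Writing its second marginal as $bQ/E$, it satisfies $\int t\,d\pi\ge0$ for $t=\log(a/b)$.

The measure $\omega=E^n\mathbf 1_{\{t\ge0\}}\pi^n/a$ is feasible and has value $E^n\pi^n(t\ge0)$. Either $t$ is a nonnegative constant on the support of $\pi$, or the central limit theorem applies. In both cases $\liminf\pi^n(t\ge0)\ge1/2$.

By Lemma 2.2, it remains to treat $0<\alpha<1$ and $M<E$. Fix an optimal plan $\pi$. Under $\pi$, the function $t$ has mean zero and is not identically zero. Put

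$$t_0=\tfrac12(\epsilon_a-\epsilon_b)\log n.$$

*The upper bound.* A pair of points from different clusters has $s\ge c$. Hence, for sequences $x,y$,

$$\#\{i:\ x_i\text{ and }y_i\text{ lie in different clusters}\}\le C\,s(x,y).\tag{6}$$

Suppose that $\epsilon_b=1$. Let $\hat b(x_i)$ be the value of $b$ on the cluster of $x_i$, and set

$$\hat t(x)=\sum_i\log\frac{a(x_i)}{\hat b(x_i)},\qquad f(x)=e^{-\eta|\hat t(x)-t_0|},$$

with a small constant $\eta>0$. By Eq. (6), $|t-\hat t|\le Cs$.

Under $\mu^n$, the summands of $\hat t$ are independent, and each has the law of $t$ under $\pi$. By the Berry–Esseen theorem, $\hat t$ falls in any unit interval with probability at most $Cn^{-1/2}$. Therefore $\int f\,d\mu^n\le Cn^{-1/2}$.

If $\epsilon_b=0$, take $f=1$. Define $g$ on $Y^n$ symmetrically, according to the value of $\epsilon_a$. For sufficiently small $\eta\le\min(\alpha,1-\alpha)$, in all cases

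$$f,g\ge e^{-\eta|t-t_0|-s},\qquad \int f\,d\mu^n\le Cn^{-\epsilon_b/2},\qquad\int g\,d\nu^n\le Cn^{-\epsilon_a/2}.$$

Take $F=e^{-(1-\alpha)t_0}f/\alpha$ and $G=e^{\alpha t_0}g/(1-\alpha)$. The left side of Eq. (4) becomes

$$fe^{(1-\alpha)(t-t_0)}+ge^{-\alpha(t-t_0)}.$$

The first term is at least $e^{-s}$ if $t\ge t_0$, and the second is at least $e^{-s}$ otherwise. Lemma 2.3(1) gives

$$M_n/E^n\le C\big(e^{-(1-\alpha)t_0}n^{-\epsilon_b/2}+e^{\alpha t_0}n^{-\epsilon_a/2}\big)=2Cn^{-\kappa}.$$

*The lower bound.* Let $q$ be the number of matching pairs. A *table* is an array $N$ of nonnegative integers on $\Gamma$ with sum $n$. A pair of sequences has table $N$ if each matching pair occurs in the prescribed number of coordinates. For such sequences, $s=0$ and $t=t(N):=\sum N_{xy}t(x,y)$. For a large constant $R$, let

$$\mathcal N=\{N:\ \|N-n\pi\|_\infty\le R\sqrt n,\ \ |t(N)-t_0|\le R\}.$$

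We claim that $|\mathcal N|\ge cn^{(q-2)/2}$. Choose two pairs in the support of $\pi$ on which $t$ has opposite signs. On each of the other $q-2$ pairs, choose any integer in $[n\pi_{xy},n\pi_{xy}+\sqrt n]$. Split the remainder between the two chosen pairs, within $O(\sqrt n)$ of their entries in $n\pi$. Then $t(N)=O(\sqrt n)$. Moving one unit between these two pairs changes $t(N)$ by a fixed nonzero amount. So $O(\sqrt n)$ moves bring $t(N)$ within $R$ of $t_0$, and both entries stay positive. This proves the claim.

Let $\rho$ give each $N\in\mathcal N$ the mass $n^{-(q-1)/2}$, spread uniformly over the pairs of sequences with table $N$. Then $|\rho|\ge cn^{-1/2}$, and the marginals of $\rho$ are uniform on each type class.

We count the tables in $\mathcal N$ with given row sums. One entry in each row is determined by the others. This leaves $q-|X|$ free entries, each with $O(\sqrt n)$ possible values.

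If $\epsilon_b=0$, connectedness gives matching pairs $(x,y)$ and $(x,y')$ with $b(y)\ne b(y')$. Let $N_{xy'}$ be the determined entry of this row. Once the other free entries are fixed, the condition on $t(N)$ leaves $O(1)$ values for $N_{xy}$.

In both cases, the first marginal of $\rho$ gives a type class a mass of at most

$$Cn^{-(|X|-1)/2}\,n^{-(1-\epsilon_b)/2}.$$

The types which occur are within $O(\sqrt n)$ of $n\mu$. By Stirling's formula, their classes have $\mu^n$-measure at least $cn^{-(|X|-1)/2}$. Hence the first marginal is at most $A\mu^n$ with $A=Cn^{-(1-\epsilon_b)/2}$.

In the same way, the second marginal is at most $B\nu^n$ with $B=Cn^{-(1-\epsilon_a)/2}$, and we may use the same $C$. Then $\log(B/A)=t_0$, and Lemma 2.3(2) yields $M_n/E^n\ge cn^{-\kappa}$. ∎

**Remark 3 (The meaning of $\alpha$).** Replacing $P$ by $e^rP$ multiplies $E_\beta$ by $e^{\beta r}$. Since $\log E_\beta$ is convex by Eq. (11), every $\alpha\in(0,1)$ becomes a minimizer for a suitable $r$. Consequently

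$$E_\alpha(P,Q)=\max_{r\in\mathbb R}\ e^{-\alpha r}\lim_{n\to\infty}M_n(e^rP,Q)^{1/n}.$$

So each exponent governs one-to-one matching at some exponential imbalance between the two sides.

### 4.2. The exact constant.

Let $0<\alpha<1$. For a cluster $H$, put $m_H=\mu(H)=\nu(H)$. Let $\bar a_H$ be the mean of $\log a$ under $\mu(\cdot|H)$, and let $\bar b_H$ be the mean of $\log b$ under $\nu(\cdot|H)$. Define

$$v_a=\sum_Hm_H\operatorname{Var}_{\mu(\cdot|H)}\log a,\qquad v_b=\sum_Hm_H\operatorname{Var}_{\nu(\cdot|H)}\log b,\qquad v_0=\sum_Hm_H(\bar a_H-\bar b_H)^2.$$

**Theorem 4.2 (Exact constant).** *Let $0<\alpha<1$, and assume the following.*

- *(Nondegeneracy) Some optimal plan is positive on every matching pair.*
- *(Nonlattice condition) The numbers $\log(a(x)/a(x'))$, with $x,x'$ in a common cluster, generate a dense subgroup of $\mathbb R$. The same holds for $b$.*

*Then*

$$\lim_{n\to\infty}\frac{M_n}{E^n}=\left(\frac{v_a^{1-\alpha}\,v_b^{\alpha}}{(1-\alpha)v_a+\alpha v_b+\alpha(1-\alpha)v_0}\right)^{1/2}.\tag{7}$$

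*Proof.* The nonlattice condition gives $v_a,v_b>0$. By Lemma 2.2, $\lambda:=\int\log a\,d\mu=\int\log b\,d\nu$. Let $k(x)$ be the vector which counts the coordinates of $x$ in each cluster. Put

$$W(x)=n^{-1/2}\big(k(x)-nm,\ \log a(x)-n\lambda\big),$$

and define $W'(y)$ likewise with $b$.

By the central limit theorem, $W$ under $\mu^n$ and $W'$ under $\nu^n$ have Gaussian limits. In both limits, the first component $\xi$ has the centered Gaussian law $\chi$ with covariance $\operatorname{diag}(m)-mm^T$. Given $\xi$, the second components have the densities

$$p(\xi,u)=\varphi_{v_a}(u-\xi\cdot\bar a),\qquad p'(\xi,u)=\varphi_{v_b}(u-\xi\cdot\bar b),$$

where $\varphi_v$ is the $N(0,v)$ density. We shall show that $M_n/E^n$ converges to

$$I=\iint p^\alpha (p')^{1-\alpha}\,du\,d\chi.$$

With $v=(1-\alpha)v_a+\alpha v_b$ and $\Delta=\xi\cdot(\bar a-\bar b)$, the inner integral is

$$\big(v_a^{1-\alpha}v_b^\alpha/v\big)^{1/2}\exp\big(-\alpha(1-\alpha)\Delta^2/(2v)\big).$$

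Since $\Delta\sim N(0,v_0)$, the number $I$ is the right side of Eq. (7).

*The upper bound.* Fix $\delta>0$ and a bounded Lipschitz function $\psi$. Take

$$F=(1+\delta)e^{\psi(W)/\alpha},\qquad G=(1+\delta)e^{-\psi(W')/(1-\alpha)}.$$

These functions are bounded away from zero. Thus Eq. (4) holds whenever $s$ or $|t|$ exceeds a suitable constant.

For the remaining pairs, Eq. (6) gives $\|W-W'\|=O(n^{-1/2})$. By Young's inequality, the left side of Eq. (4) is then at least $F^\alpha G^{1-\alpha}\ge1$ for large $n$. Apply Lemma 2.3(1) and let $\delta\to0$:

$$\limsup\frac{M_n}{E^n}\le\iint\big(\alpha e^{\psi/\alpha}p+(1-\alpha)e^{-\psi/(1-\alpha)}p'\big)\,du\,d\chi .$$

Take $\psi=\zeta\,\alpha(1-\alpha)\log(p'/p)$, where $0\le\zeta\le1$ is a smooth cutoff with compact support. The integrand is at most $p+p'$. As $\zeta\to1$, the right side tends to $I$ by dominated convergence.

*The lower bound.* Call a sequence *typical* if its type is within $n^{2/3}$ of $n\mu$, respectively $n\nu$. By Hoeffding's inequality, the other sequences have probability at most $Ce^{-cn^{1/3}}$.

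Two typical types with the same cluster counts are the row and column sums of a table. Indeed, the clusters are connected, so these sums are attained by a real array $n\pi+O(n^{2/3})$ on $\Gamma$. For the plan in the nondegeneracy condition, this array is positive when $n$ is large. Integrality of transportation polytopes then gives an integer array.

Consequently, take two permutation-invariant measures of equal mass, carried by typical sequences of $X^n$ and $Y^n$ with the same cluster counts. They have a coupling on which $s=0$: couple the types arbitrarily, and use a uniform pair of sequences with a corresponding table.

Fix $R>0$ and $0<h<1$, and put $h'=h(1-h)$. Consider a count vector $k$ such that $\xi=(k-nm)/\sqrt n$ has norm at most $R$. Its probability $w_k$ is the same under $\mu^n$ and $\nu^n$, and is bounded below by a negative power of $n$. For integers $j$ with $|jh|\le R\sqrt n$, put

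$$p_j=p(\xi,jh/\sqrt n),\qquad p'_j=p'(\xi,jh/\sqrt n),\qquad \ell_j=\log(p'_j/p_j).$$

Among the typical sequences with counts $k$, define

$$A_j=\{x:\ \log a(x)-n\lambda-jh\in[0,h')\},\qquad B_j=\{y:\ \log b(y)-n\lambda-jh-\ell_j\in[0,h')\}.$$

We have $\ell_j=O(1)$ and $\ell_{j+1}-\ell_j=O(n^{-1/2})$. Hence, for large $n$, the sets $A_j$ are disjoint and so are the sets $B_j$.

We now use Lemma B.1, together with $P^n=E^n\mu^n/a$ and $Q^n=E^n\nu^n/b$. Uniformly in $k$ and $j$, both $P^n(A_j)$ and $Q^n(B_j)$ are at least

$$(1-o(1))\,E^ne^{-n\lambda-jh-h}\,w_k\,h'p_j/\sqrt n .$$

Couple this amount of mass with $s=0$. On the coupled pairs, $K=a^\alpha b^{1-\alpha}\ge e^{n\lambda+jh+(1-\alpha)\ell_j}$. The sum of these couplings over $j$ and $k$ is feasible, so

$$\frac{M_n}{E^n}\ge(1-o(1))\,e^{-h}(1-h)\sum_kw_k\sum_j\frac h{\sqrt n}\,p_j^\alpha(p'_j)^{1-\alpha}.$$

Let $n\to\infty$, then $R\to\infty$ and $h\to0$. By the central limit theorem and the convergence of Riemann sums, the right side tends to $I$. ∎

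**Example 1.** All four exponents occur for a Gaussian kernel. For unit weights in (a) and (b), direct differentiation gives $(\log E_\beta)'=\mathcal H(\mu)-\mathcal H(\nu)$, where $\mathcal H$ is the Shannon entropy and $\mu,\nu$ are the marginals at $\beta$.

(a) Put three generic points of $X$ on one coordinate axis, and three of $Y$ on another. Then $K=u(x)u'(y)$ and $E_\beta=\|u\|_{1/\beta}\|u'\|_{1/(1-\beta)}$. The derivative changes sign in $(0,1)$. There is one cluster, and $\mu\otimes\nu$ is optimal. Theorem 4.2 applies, and $\kappa=0$.

(b) Let $Y$ be a double point. Let $X$ have three points at distinct but nearly equal distances from it, with kernel values $u(x)$. Then $E_\beta=2^{1-\beta}\|u\|_{1/\beta}$, and the minimizer solves $\mathcal H(\mu)=\log2$. Here $b$ is constant and $a$ is not, so $\kappa=\alpha/2$. Exchanging the two sides gives the case $\kappa=(1-\alpha)/2$.

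(c) Let $X=Y$ consist of two sufficiently distant points, with different positive probability weights $P,Q$. The clusters are the two diagonal pairs, and $\kappa=1/2$.

## 5. Sharp asymptotics (continuous version).

For densities, the optimal matching relation is a bijection a.e. [6, Corollary 2]. Theorem 4.1 might therefore suggest a factor $n^{-1/2}$. This factor does not occur. Displacing every coordinate by $n^{-1/2}$ can change $t$ by order $\sqrt n$, while it changes $s$ only by order one.

**Theorem 5.1 (No polynomial loss).** *In setting (C), suppose that the infimum $E$ of $E_\beta$ over $(0,1)$ is attained at some $\alpha\in(0,1)$. Then there is $c>0$ such that*

$$cE^n\le M_n\le E^n\quad\text{for all }n.$$

*Proof.* The upper bound was shown in the proof of Lemma 2.2. For the lower bound, we may take $n$ large.

Suppose first that $a$ is constant. For a matching pair, $x$ minimizes $s(\cdot,y)$ over the open set $X$, which forces $x=y$. Then $b$, and hence $t$, is constant $\pi$-a.e. Lemma 2.2 gives $t=0$ and $M_n=E^n$. The same holds if $b$ is constant.

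Otherwise, since $X$ and $Y$ are connected, there are smooth vector fields $\xi,\xi'$, compactly supported in $X,Y$, with

$$\int\xi\cdot\nabla\log a\,d\mu=\int\xi'\cdot\nabla\log b\,d\nu=1.$$

*Step 1: One coordinate.* For small $\varepsilon$, let $\mu_\varepsilon$ be the image of $\mu$ under the diffeomorphism $x\mapsto x+\varepsilon\xi(x)$ of $X$. Near the support of $\xi$, the density of $\mu$ is Lipschitz and bounded away from zero. Therefore

$$\frac{d\mu_\varepsilon}{d\mu}=1+O(\varepsilon)\ \text{ uniformly},\qquad\int\log a\,d\mu_\varepsilon=\int\log a\,d\mu+\varepsilon+O(\varepsilon^2).\tag{8}$$

For the second formula, the derivative in $\varepsilon$ is $\int\nabla\log a(x+\varepsilon\xi)\cdot\xi\,d\mu$. The substitution $z=x+\varepsilon\xi(x)$ shows that this is $1+O(\varepsilon)$. The same formulas hold for $\nu$.

It follows that the integral below is a linear function of $(\varepsilon,\varepsilon')$ plus a quadratic error. It is nonnegative and vanishes at the origin, so the linear part is zero:

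$$\int s\big(x+\varepsilon\xi(x),\,y+\varepsilon'\xi'(y)\big)\,d\pi=O(\varepsilon^2+\varepsilon'^2).\tag{9}$$

*Step 2: A good event.* Draw $(x_i,y_i)_{i\le n}$ from $\pi^n$. Define the sequences

$$x^\theta=\big(x_i+\theta n^{-1/2}\xi(x_i)\big)_i,\qquad y^{\theta'}=\big(y_i+\theta'n^{-1/2}\xi'(y_i)\big)_i,$$

and put $U(\theta)=\log(a(x^\theta)/a(x^0))$ and $V(\theta')=\log(b(y^{\theta'})/b(y^0))$.

Let $L_\theta$ be the density of $(\mu_{\theta/\sqrt n})^n$ with respect to $\mu^n$. Given a large $R$, call $\theta\in[-1,1]$ *bad* if $L_\theta(x^\theta)>R$. Define bad $\theta'$ likewise.

For $n$ large in terms of $R$, each of the following events has probability at least $1-C/R$, with $C$ independent of $R$.

1. *The derivatives $U',V'$ lie in $[\sqrt n/2,2\sqrt n]$ a.e. on $[-1,1]$.* By Eq. (8), $U(\theta)$ has mean $\theta\sqrt n+O(1)$. Its independent summands are $O(n^{-1/2})$, so its variance is $O(1)$. Chebyshev's inequality gives $|U(\theta)-\theta\sqrt n|\le R$ at $\theta=\pm1,\pm2$ with the required probability. By Proposition 2.1, $U+C\theta^2$ is convex. Hence $U'=\sqrt n+O(R)$ on $[-1,1]$. The same applies to $V$.

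2. *We have $s(x^\theta,y^{\theta'})\le R$ on $[-1,1]^2$.* This function becomes convex after adding $C(\theta^2+\theta'^2)$. Its values at the four corners have bounded expectation by Eq. (9). Apply Markov's inequality.

3. *The bad $\theta$ and the bad $\theta'$ each have Lebesgue measure at most $1/32$.* By Eq. (8),
$$\mathbb E\,L_\theta(x^\theta)=\int L_\theta^2\,d\mu^n=(1+O(1/n))^n=O(1).$$
Apply Markov's inequality and Fubini's theorem.

The function $t$ is bounded and has mean zero under $\pi$. By the central limit theorem, $|t(x^0,y^0)|\le\sqrt n/8$ with probability at least some $p_0>0$. Fix $R\ge1$ so large that the intersection $\mathcal G$ of these four events has probability at least $p_0/2$.

*Step 3: The matching.* On $\mathcal G$, let $D\subset[-1,1]^2$ be the set where neither parameter is bad and

$$|t(x^\theta,y^{\theta'})|=|t(x^0,y^0)+U(\theta)-V(\theta')|\le1 .$$

Every horizontal or vertical section of $D$ has length at most $4/\sqrt n$.

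To bound the area of $D$, use the variables $u=t(x^0,y^0)+U(\theta)$ and $v=V(\theta')$. Both ranges contain $J=[-3\sqrt n/8,3\sqrt n/8]$. The strip $\{(u,v)\in J^2:|u-v|\le1\}$ has area at least $3\sqrt n/4$. Each bad set has an image of length at most $\sqrt n/16$, so together they remove an area of at most $\sqrt n/4$. The Jacobian is at most $4n$. Thus $D$ has area at least $1/(8\sqrt n)$.

Define

$$\rho=\mathbb E\Big[\mathbf 1_{\mathcal G}\int_D\delta_{(x^\theta,y^{\theta'})}\,d\theta\,d\theta'\Big].\tag{10}$$

Then $|\rho|\ge p_0/(16\sqrt n)$, and $s\le R$ and $|t|\le1$ hold $\rho$-a.e. The first marginal of $\rho$ is at most

$$\frac4{\sqrt n}\int_{-1}^1\mathbf 1_{\{L_\theta\le R\}}L_\theta\,\mu^n\,d\theta\le\frac{8R}{\sqrt n}\,\mu^n,$$

and the second satisfies the corresponding bound. Lemma 2.3(2), with $A=B=8R/\sqrt n$, gives $M_n/E^n\ge e^{-2R}p_0/(128R)$. ∎

**Remark 4.** The infimum is attained, for instance, when $P,Q$ are probability densities on the same domain. Indeed, $\int P^\beta Q^{1-\beta}\le E_\beta\le1$ gives $E_\beta\to1$ at both endpoints. Inside the interval, $E_\beta$ is a supremum of convex functions of $\beta$, hence continuous. We do not determine whether $M_n/E^n$ converges in setting (C).

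## Appendix A. Proof of the discrete duality.

Let $\pi$ be a probability measure on $\{K>0\}$, with marginals $\pi_1,\pi_2$. With $D(\pi_1\|P)=\sum\pi_1\log(\pi_1/P)$, put

$$\Phi_\beta(\pi)=\sum\pi\log K-\beta D(\pi_1\|P)-(1-\beta)D(\pi_2\|Q).$$

**Lemma A.1.** *In setting (D), Proposition 2.1 holds, and*

$$\log E_\beta=\max_\pi\Phi_\beta(\pi)\quad\text{for }0\le\beta\le1.\tag{11}$$

*If $\beta=1$ minimizes $E_\beta$, then there is a measure $\pi$ as used at the start of the proof of Theorem 4.1.*

*Proof.* Let $0<\alpha<1$, and let $\pi$ maximize $\Phi_\alpha$, with value $\Lambda$. Its marginals are positive, because $-r\log r$ has infinite slope at $0$ and $K$ has no zero row or column. Set $a=e^\Lambda\pi_1/P$ and $b=e^\Lambda\pi_2/Q$. The Kuhn–Tucker conditions say that $K\le a^\alpha b^{1-\alpha}$, with equality on the support of $\pi$.

Eq. (3) gives $E_\alpha\le e^\Lambda$. The matrices $\gamma^+=\pi P/\pi_1$ and $\gamma^-=\pi Q/\pi_2$ attain this value. For any $a,b$ as in Proposition 2.1 and any $\pi'$,

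$$\Phi_\alpha(\pi')=\log E_\alpha-\sum\pi's-\alpha D(\pi'_1\|\mu)-(1-\alpha)D(\pi'_2\|\nu).$$

So every maximizer has marginals $\mu,\nu$, which proves the uniqueness of $a,b$.

For $\beta=1$, put $a=\max_yK$. Then

$$\Phi_1(\pi)=\log E_1-\sum\pi\log(a/K)-D(\pi_1\|aP/E_1).$$

This proves Eq. (11) at $\beta=1$, and shows that the maximizers have $\pi_1=aP/E_1$ and $K=a$ on their support. The case $\beta=0$ is symmetric.

Finally, $\Phi$ is continuous, concave in $\pi$ and affine in $\beta$. If $\beta=1$ minimizes $E_\beta$, the minimax theorem gives a saddle point $(1,\pi)$. This $\pi$ maximizes $\Phi_1$, and

$$\int t\,d\pi=D(\pi_1\|P)-D(\pi_2\|Q)=\Phi_0(\pi)-\Phi_1(\pi)\ge0.\qquad∎$$

## Appendix B. Proof of the local limit estimate.

We use Stone's theorem [15]. Let $Z_r$ be a sum of $r$ independent copies of a centered variable of variance $v\in(0,\infty)$, whose law is not carried by a translate of a lattice. Then, for each $h>0$,

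$$\sqrt r\,\mathbb P(Z_r\in[u,u+h))-h\,\varphi_v(u/\sqrt r)\to0\quad\text{uniformly in }u.$$

**Lemma B.1.** *Assume the hypotheses of Theorem 4.2, and fix $h,R>0$. Uniformly in $u\in\mathbb R$ and in count vectors $k=nm+\sqrt n\,\xi$ with $\|\xi\|\le R$,*

$$\sqrt n\,\mu^n\big(\log a(x)-n\lambda\in[u,u+h)\ \big|\ k(x)=k\big)=h\,p(\xi,u/\sqrt n)+o(1).$$

*The same holds for $\nu$, $b$ and $p'$.*

*Proof.* It suffices to argue along an arbitrary sequence of such count vectors. Given $k$, the variable $\log a(x)$ is distributed as a sum of independent bounded terms, with $k_H$ terms from the cluster $H$. Its mean is $n\lambda+\sqrt n\,\xi\cdot\bar a$, and its variance is $nv_a+O(\sqrt n)$.

Form $r=\min_Hk_H$ groups, each containing one term from every cluster. Then $r/n\to\min_Hm_H>0$. The differences between the possible values of a group sum include all the numbers in the nonlattice condition. Hence Stone's theorem applies to the sum of the $r$ groups.

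The remaining terms are independent of these groups. After centering and division by $\sqrt n$, their sum converges in law to a normal variable, possibly degenerate. Condition on this sum in Stone's estimate. A normal density is bounded and Lipschitz, so the resulting convolution converges uniformly. The two limiting variances add up to $v_a$. ∎
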